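# Age of Information with K Threshold Levels in Multiaccess Networks: An Iterated-Logarithm Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how close threshold-based scheduling can come to the standard lower bound on the Age of Information (AoI). There are $N$ users with generate-at-will statuses and one transmission per slot. Channels are i.i.d. over time, with success probabilities in a fixed compact subinterval of $(0,1)$. Each user compares its age with $K$ thresholds to obtain a priority level. Channel access treats users of one level alike and never favors a worse level. Thresholds may be retuned once every $\Theta(N)$ slots and after a user's own delivery. We prove that the smallest additive gap to the lower bound has the order of $\log^{(K)}N$, the $K$-fold iterated logarithm, up to an additive constant. Hence $\log^*N-O(1)$ levels are necessary and sufficient for a bounded gap. The matching policy for heterogeneous channels uses retuning. For identical channels with success probability $p$, fixed common thresholds with strict priority suffice, and their best gap is $\frac{1-p}{2p}\log^{(K)}N$ to leading order.

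## I. Introduction

Age of Information [1] measures how old the freshest delivered status is. When many users share an unreliable channel, low AoI requires regular service, and regular service requires coordination. We measure coordination by the number of priorities that users can signal when they contend.

For $N$ users with success probabilities $p_i$ and one transmission per slot, Kadota et al. [2] proved that every policy has time-average AoI at least

$$\bar\Delta_{\mathsf{LB}}=\frac1{2N}\Big(\sum_{i=1}^N p_i^{-1/2}\Big)^2. \tag{1}$$

We call the excess over (1) the *gap*. The index and max-weight policies of [2] compare all users in every slot. Whittle's index was shown to be asymptotically optimal in settings where the number of channels grows in proportion to $N$ [3], [4]. Fresh-CSMA [5] decentralizes max-weight through a back-off rate that changes with every age, and is within a factor two of optimal on reliable channels. At the other extreme, random access with a single threshold is studied in [6]–[8].

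The closest work is Jiang [9], which uses fluid limits to analyze the rule that schedules a uniformly random user among those above their thresholds. For finitely many user classes, it concludes that (1) is asymptotically tight. Theorem 3 of [9] states that the gap is $O(1)$, although the discussion of the simulations there allows a growing gap. The fluid limit captures only the term of order $N$, which leaves three problems. **P1**: Can one threshold per user, however tuned, keep the gap bounded? **P2**: What is gained by each further threshold? **P3**: How many priority levels does a bounded gap require?

We answer them for success probabilities in a fixed compact subinterval of $(0,1)$.

- Every $K$-level policy (Definition 1) has gap at least $c\log^{(K)}N-C$. This covers user-specific thresholds, periodic retuning, strict priorities and weighted lotteries, and needs no user classes. In particular, no choice of thresholds gives the $O(1)$ error stated in [9].
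- A $K$-level policy that retunes its thresholds once every $\Theta(N)$ slots has gap $O(\log^{(K)}N)$. So $\log^*N-O(1)$ levels are necessary and sufficient for a bounded gap.
- For identical channels, fixed common thresholds and strict priority, we find the leading constant $\frac{1-p}{2p}$ for every $K$.

We know of no earlier result that gives the gap as a function of the number of levels. Relating AoI to the variance of service is standard [2], [10], and weighting deliveries by $1/p_i$ is familiar from [11]. Approximating deadline scheduling with few priorities has been studied for delay guarantees [12]. Ladders of exponentially growing scales also produce iterated logarithms in communication complexity [13].

Section II explains the idea and Section III gives the model. Sections IV–VI prove the three results, and Section VII concludes.

## II. Illustrating Example

This section is heuristic and is not used in the proofs. Let all $p_i=p$. The ideal time between a user's deliveries is $\tau=N/p$. The number of successes in $\tau$ slots fluctuates by about $\sigma=\sqrt{N(1-p)}$.

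Place one threshold at $\tau-z\sigma/p$. About $z\sigma$ users are then eligible, and choosing among them at random adds about $\frac{1-p}{2p}z^2$ to the average age. With probability about $e^{-z^2/2}$, a run of successes exhausts these users. The resulting idle slots add about $\sqrt N e^{-z^2/2}$. Thus one threshold needs $z^2\approx\ln N$.

A second threshold of lower priority, with a larger margin $z_2$, replaces idle slots by early transmissions. This replaces the factor $\sqrt N$ by $z_2$. With $K$ margins, the gap is roughly

$$\frac{1-p}{2p}z_1^2+\sum_{k=1}^K z_{k+1}e^{-z_k^2/2},\qquad z_{K+1}=\sqrt N .$$

Each margin can be exponentially larger than the preceding one, which suggests $z_1^2\approx\log^{(K)}N$.

## III. System Model

### A. Network

Fix $0<p_-\le p_+<1$. There are $N$ users, called agents below, with $p_i\in[p_-,p_+]$. In slot $t$, either the channel is idle or one agent $J=J(t)$, the *winner*, transmits. Given the past and the winner, the update is delivered with probability $p_J$. Ages start from fixed positive integers. We have $h_i(t+1)=1$ if $i$ delivers in slot $t$, and $h_i(t+1)=h_i(t)+1$ otherwise. The gap is

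$$G=\limsup_{T\to\infty}\frac1{TN}\sum_{t<T}\sum_i\mathbb E h_i(t)-\bar\Delta_{\mathsf{LB}}.$$

Put $S=\sum_i p_i^{-1/2}$ and $\tau_i=S/\sqrt{p_i}$. Then

$$p_i\tau_i^2=S^2=\sum_j\tau_j,\qquad \sum_i\frac1{p_i\tau_i}=1,\qquad N<\tau_i\le N/p_-.$$

Define $\lambda_0=N$ and $\lambda_{k+1}=\max\{1,\ln\lambda_k\}$. We write $\log^{(K)}N=\lambda_K$, and $\log^*N$ is the least $k$ with $\lambda_k=1$. Since $\ln x\le x-1$, for every $a>0$,

$$\sum_{j\le\log^*N}e^{-a\lambda_j}\ \text{ is bounded in terms of } a \text{ alone}. \tag{2}$$

Unless stated otherwise, $c,C>0$ depend only on $p_\pm$, and $N$ is sufficiently large in terms of $p_\pm$. **No constant depends on $K$.**

### B. Policies with K Levels

**Definition 1.** Let $L=\lfloor p_-N/2\rfloor$. A *$K$-level policy* obeys three rules.

1. *Levels.* Agent $i$ has thresholds $H_{i,1}\ge\dots\ge H_{i,K}$ in $\mathbb R\cup\{\infty\}$. Its level is the least $k$ with $h_i>H_{i,k}$. If there is no such $k$, it is silent. Level 1 is the best.
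2. *Arbitration.* Silent agents never win. If $\mathrm{level}(i)\le\mathrm{level}(j)$, then, given the history, $i$ is at least as likely to win as $j$.
3. *Retuning.* Stopping times divide time into frames. Each frame lasts at least $L$ slots and has conditional mean length at most $N$. An agent's thresholds may change only at the start of a frame or just after its own delivery. The new values may depend on the whole history.

*Strict priority* chooses uniformly from the best nonempty level. Rule 2 also allows idealized CSMA with $K$ back-off rates, and slotted ALOHA with $K$ access probabilities if collisions count as idle slots. Fixed thresholds satisfy Rule 3 with frames of length $L$. The policies of [9] have $K=1$, fixed thresholds and strict priority.

### C. The Gap as a Running Cost

Define the cost of slot $t$ to be $\ell(t)+\Lambda(t)$, where

$$\ell(t)=\begin{cases}\frac{p_J}2\big((\tau_J-h_J(t))^+\big)^2,&\text{if } J \text{ wins},\\ S^2/2,&\text{if idle},\end{cases}\qquad \Lambda(t)=\sum_i(h_i(t)-\tau_i)^+ .$$

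**Lemma 1.** For every policy,

$$G=\frac1N\limsup_{T\to\infty}\frac1T\sum_{t<T}\mathbb E[\ell(t)+\Lambda(t)]+O(1).$$

*Proof.* The potential $\Phi=\frac12\sum_i((\tau_i-h_i)^+)^2$ is bounded. Aging changes it by

$$-\sum_i(\tau_i-h_i)^++O(N)=\sum_ih_i-S^2-\Lambda+O(N).$$

A delivery adds $\frac12\tau_J^2-\frac12((\tau_J-h_J)^+)^2+O(N)$. The mean addition is therefore $S^2/2-\ell+O(N)$, and this also holds in idle slots. Take expectations, sum over $t<T$, and divide by $TN$. ∎

## IV. Lower Bound for All K-Level Policies

**Theorem 1.** For all $p_i\in[p_-,p_+]$ and $K\ge1$, every $K$-level policy has $G\ge c\lambda_K-C$.

We deduce this from a statement about one frame.

**Proposition 1.** There are constants $\gamma,\lambda^*>0$ with the following property. If $\lambda_K\ge\lambda^*$, then, given any history at the start of a frame, the expected cost of its first $L$ slots exceeds $\gamma\lambda_KNL$.

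*Proof of Theorem 1.* If $\lambda_K<\lambda^*$, use Lemma 1 and the nonnegativity of the cost. Otherwise, let $0=T_0<T_1<\cdots$ be the frame starts. Taking expectations in

$$T\le\sum_j\mathbf 1\{T_j<T\}(T_{j+1}-T_j)$$

shows that at least $T/N$ frames start before $T$ on average. By Proposition 1, the first $T+L$ slots have expected cost at least $\gamma\lambda_KLT$. Apply Lemma 1. ∎

### A. One Frame

Condition on the history at a frame start, including the new thresholds, and call this time $0$. Suppose, for a contradiction, that slots $0,\dots,L-1$ have expected cost at most $gNL$, where $g=\gamma\lambda_K$ and $\gamma\le1$.

An agent is *pending* until its first delivery in the frame. Its *due time* is $d_i=\tau_i-h_i(0)$, so $\tau_i-h_i(t)=d_i-t$ while it is pending. A slot is *wasted* if it is idle or its winner is not pending. Such a winner has age at most $L\le N/2$. Hence every wasted slot has $\ell\ge cN^2$.

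The *work* of a set of agents is $w(A)=\sum_{i\in A}1/p_i$. Define

$$A_0(s)=\{i:d_i\le s\},\qquad A_k(s)=A_0(s)\cup\{i:h_i(0)+s>H_{i,k}\},$$

using the thresholds at time $0$. These sets are deterministic and increase with $s$.

Let each successful slot earn $1/p_J$. In an idle slot, toss an auxiliary coin that succeeds with probability $p_+$ and then earns $1/p_+$. Let $X(t)$ be the total earned before slot $t$. Each slot earns at most $1/p_-$, and $X(t)-t$ is a martingale. Anything earned in a non-wasted slot is the work of an agent that ceases to be pending.

The first lemma shows that no policy can prevent a run of successes.

**Lemma 2.** There are constants $c_0,C_0$ such that, for integers $L/4\le s\le s'\le L$ and $\sqrt N\le b\le c_0N$,

$$\Pr\big(X(s)\ge s,\ X(s')\ge s'+b\big)\ge e^{-C_0b^2/N}.$$

*Proof.* Multiply every success probability by $1+\theta$, where $\theta=C_1b/N$, and leave the policy unchanged. Under the new law $\Pr'$, the process $X(t)-(1+\theta)t$ is a martingale with variance at most $CN$. Also $\theta s\ge cC_1b$. For large $C_1$, Chebyshev's inequality gives the event probability at least $1/2$ under $\Pr'$. Choose $c_0$ so that $(1+\theta)p_+\le1$.

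The relative entropy of $\Pr'$ with respect to $\Pr$ over $L$ slots is at most $L\theta^2p_+/(1-p_+)\le Cb^2/N$. For the event $\mathcal E$ in question, data processing gives

$$\Pr{}'(\mathcal E)\ln\frac1{\Pr(\mathcal E)}\le Cb^2/N+\ln2.$$

Since $b^2\ge N$, the claim follows. ∎

Let $R(s,\delta)$ count the slots before $s$ that are wasted or whose winner has due time greater than $s+\delta$.

**Lemma 3.** Let $\delta$ be an even integer with $2\le\delta\le L$.

(a) $\sum_{s=0}^L\mathbb ER(s,\delta)\le CgNL/\delta$.

(b) At most $CgNL/\delta^2$ integers $u\in[0,L-\delta)$ satisfy $w(A_0(u))>u+\delta$.

*Proof.* (a) A non-wasted slot $t$ is counted only if $d_J-t>\delta$. It is then counted for at most $d_J-t\le C\ell(t)/\delta$ values of $s$. A wasted slot is counted at most $L\le C\ell(t)/\delta$ times.

(b) For such a $u$, put $t=u+\delta/2$. Since $\mathbb EX(t)=t$, the members of $A_0(u)$ still pending at $t$ have expected work at least $\delta/2$. Each has $h_i(t)-\tau_i\ge\delta/2$. Thus $\mathbb E\Lambda(t)\ge p_-\delta^2/4$. Sum over these $u$. ∎

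### B. Consecutive Levels

The next lemma is the main step. If level $k$ admits many agents long before they are due, arbitration cannot avoid choosing them whenever it uses that level.

**Lemma 4.** Let $s\ge L/4$ and $\delta\ge1$ be integers with $s+2\delta\le L$. Suppose that

$$w(A_k(s))>s+5\delta,\qquad w(A_0(s+2\delta))\le s+3\delta .$$

Put $\mathcal R=R(s,\delta)+R(s+\delta,\delta)$.

(a) If $k=1$, then $\mathbb E\mathcal R\ge c\delta$.

(b) If $k\ge2$ and $w(A_{k-1}(s+\delta))\le s+\delta+b$, where $\sqrt N\le b\le\min\{\delta,c_0N/2\}$, then $\mathbb E\mathcal R\ge c\sqrt N e^{-4C_0b^2/N}$.

*Proof.* Let $U=A_0(s+2\delta)$ and $F=A_k(s)\setminus U$, so $w(F)>2\delta$. From slot $s$ on, every pending member of $F$ has level at most $k$. Every slot before $s+\delta$ won by a member of $F$ is counted by $R(s+\delta,\delta)$.

Call a slot in $[s,s+\delta)$ *regular* if, at its start, the pending members of $F$ have work at least $\delta$ and those of $U$ have work at most $4\delta$. We claim that

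$$X(s)\ge s\ \text{ and }\ \mathcal R\le p_-\delta\quad\Longrightarrow\quad\text{all slots in }[s,s+\delta)\text{ are regular}. \tag{3}$$

Indeed, $F$ loses work at most $\mathcal R/p_-\le\delta$ before $s+\delta$. Also, the slots before $s$ that are not counted by $R(s,\delta)$ earn at least $s-\delta$, all from pending members of $U$. This proves (3).

Let $V$ count the regular slots won by a pending member of $U$ of level at least $k$. In a regular slot there are at most $4\delta$ such agents, and at least $p_-\delta$ pending members of $F$. By Rule 2, each of the latter is at least as likely to win as each of the former. Regularity is determined by the history, so

$$\mathbb EV\le(4/p_-)\,\mathbb E\mathcal R. \tag{4}$$

Moreover, a regular slot that is wasted, or has a winner of level at least $k$, is counted by $V$ or by $R(s+\delta,\delta)$.

For (a), every winner has level at least 1. By (3), $\mathcal R+V\ge p_-\delta$ whenever $X(s)\ge s$. Lemma 2 gives this event probability at least $e^{-C_0}$. Now use (4).

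For (b), suppose that $X(s)\ge s$ and $X(s+\delta)\ge s+\delta+2b$. Pending members of $A_{k-1}(s+\delta)$ earn at most $s+\delta+b$ in total. So at least $p_-b$ slots before $s+\delta$ are wasted or have a pending winner outside that set. Such a winner has level at least $k$ and due time greater than $s+\delta$.

Those of these slots that precede $s$ are counted by $R(s,\delta)$. By (3), either $\mathcal R>p_-\delta$, or the others are counted by $V$ or $R(s+\delta,\delta)$. In both cases $\mathcal R+V\ge p_-b$. Apply Lemma 2 and (4). ∎

### C. Proof of Proposition 1

Set

$$\delta_k=2\big\lceil\sqrt{\epsilon N\lambda_{K+1-k}}\,\big\rceil,\qquad 1\le k\le K,$$

where $1600C_0\epsilon=1/8$. Taking $\lambda^*$ large ensures that $\delta_1\ge\sqrt N$, that $5\delta_{k-1}\le\delta_k$, and that $\sum_k\delta_k=O(\sqrt{N\ln N})$ is a small fraction of $L$. It also gives

$$\exp\big(4C_0(5\delta_{k-1})^2/N\big)\le\lambda_{K+1-k}^{1/8},\qquad 2\le k\le K+1. \tag{5}$$

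Call a time $u$ *$k$-heavy* if $w(A_k(u))>u+5\delta_k$. Choose an integer $s$ uniformly from $[L/4,L/2]$. Put $s_K=s$ and $s_{k-1}=s_k+\delta_k$.

If $s$ is $K$-heavy, there is a least $k\ge1$ for which $s_k$ is $k$-heavy. For this $k$, either $w(A_0(s_k+2\delta_k))>s_k+3\delta_k$, or Lemma 4 applies at $s_k$ with $\delta=\delta_k$ and, if $k\ge2$, with $b=5\delta_{k-1}$.

Each $s_k$ is a fixed shift of $s$. By Lemma 3(b), the first alternative has probability at most $CgN/\delta_k^2$. By Lemma 3(a), the average of $\mathbb E\mathcal R$ over $s$ is at most $CgN/\delta_k$. Markov's inequality and (5) therefore bound the probability of the second alternative by $CgN/\delta_1^2$ for $k=1$, and by $Cg\lambda_{K+1-k}^{-3/8}$ for $k\ge2$. Since $g=\gamma\lambda_K\le\ln\lambda_j$ for $j<K$,

$$\Pr(s\text{ is }K\text{-heavy})\le C\gamma+C\sum_{j=1}^{K-1}\lambda_j^{-1/4}\le C\gamma+C\lambda_K^{-1/4}.$$

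This is less than 1 for small $\gamma$ and large $\lambda^*$.

Fix an $s$ that is not $K$-heavy. Every pending winner before $s$ belongs to $A_K(s)$, so non-wasted slots earn at most $s+5\delta_K$ by time $s$. By Lemma 2 and (5), $X(s)\ge s+10\delta_K$ with probability at least $N^{-1/8}$. On this event at least $c\sqrt N$ slots are wasted. The expected cost is thus at least $cN^{2+3/8}$. This exceeds $gNL\le N^2\ln N$, a contradiction. ∎

## V. A Matching Policy for Heterogeneous Channels

**Theorem 2.** For all $p_i\in[p_-,p_+]$ and $K\ge1$, some $K$-level policy with strict priority and retuning has $G\le C\lambda_K$.

### A. The Scheduler

We first build an infinite list of jobs, each being one delivery by a specified agent. A job of agent $i$ has work $1/p_i$.

Round each $\tau_i$ up to a multiple $\tau_i'$ of $\sqrt N$. Group the agents by $\tau_i'$, which gives $O(\sqrt N)$ groups, and order each group. Let $f_i$ be the fraction of its group's work belonging to the agents up to and including $i$. Give agent $i$ jobs with nominal times $\tau_i'(n+f_i)$, $n=0,1,\dots$.

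In each group, the work with nominal time at most $x$ is within $O(1)$ of a linear function of $x$. Summed over groups, it is $\rho x+O(\sqrt N)$, where

$$\rho=\sum_i\frac1{p_i\tau_i'}=1-O(N^{-1/2}).$$

Sort all jobs by nominal time, and let $u_j$ be the total work of the first $j$ jobs. Consecutive jobs $j,j'$ of agent $i$ then satisfy

$$u_{j'}-u_j=\rho\tau_i'+O(\sqrt N)=\tau_i+O(\sqrt N). \tag{6}$$

Cut the list into batches of $L$ jobs. Each batch has work between $L$ and $N/2$. By (6), its jobs belong to distinct agents, and consecutive jobs of an agent are $O(1)$ batches apart.

We may assume $K\le\log^*N$, leaving further levels unused. Put $m_k=\kappa\sqrt{N\lambda_{K+1-k}}$, where $\kappa\ge1$ is a large constant.

> **Algorithm 1: Batch Scheduler.** For each batch in turn:
> 1. Start a frame and count its slots from $t=0$. Let $v_j$ be the total work of the first $j$ jobs of the batch.
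> 2. Give the owner of job $j$ the thresholds that put it at level $k$ or better exactly when $t\ge v_j-m_k$. Give infinite thresholds to all other agents, and to each owner after its delivery.
> 3. Use strict priority until the batch is delivered.

### B. Proof of Theorem 2

Consider one batch. Let $X(t)$ be the work delivered and $I(t)$ the number of idle slots before $t$. The process $M(t)=X(t)-t+I(t)$, stopped when the batch ends, is a martingale with increments bounded by $1/p_-$.

*Empty levels.* Suppose a slot $t$ of the batch has no agent of level at most $k$. Then some job has $v_j>t+m_k$, so $t<N/2$. All jobs with $v_j\le t+m_k$ have been delivered, so $M(t)\ge m_k-1/p_-$. For large $\kappa$, Azuma's inequality gives

$$\mathbb E\,\#\{\text{slots with no agent of level}\le k\}\le Ne^{-3\lambda_{K+1-k}}. \tag{7}$$

In particular, the number $I\le N$ of idle slots has mean at most $N^{-2}$. The batch length $D$ is $I$ plus a sum of $L$ independent geometric variables with total mean $v_L$. Hence

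$$D\ge L,\qquad \mathbb ED\le N,\qquad \mathbb E(D-v_L)^2\le CN. \tag{8}$$

Thus Rule 3 holds.

*The size of level 1.* Let $B(t)$ be the number of agents at level 1, and let $M^*=\max_{t\le N}|M(t)|$. Suppose $B(t)>0$ with $t\le N$, and let $s$ start the current run of slots with $B>0$. The jobs at level 1 during $[s,t]$ have total work at most $t-s+m_1+C$. Of this, $t-s+M(t)-M(s)$ is delivered before $t$. So

$$B(t)\le m_1+2M^*+C.$$

After slot $N/2$, $B$ cannot increase, so this bound holds throughout the batch. The maximal form of Azuma's inequality gives $\mathbb E(M^*)^4\le CN^2$. By (8) and Cauchy–Schwarz,

$$\mathbb E\sum_tB(t)^2\le CNm_1^2.$$

*Waiting at level 1.* Let $y_j$ be the number of slots that job $j$ spends at level 1, and put $\Sigma=\mathbb E\sum_jy_j^2$, which is finite by (8). Let $W(t)$ be the number of slots the winner has spent at level 1, including slot $t$. Set $W(t)=0$ if $B(t)=0$. The winner is uniform on level 1, so

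$$\tfrac12\Sigma\le\mathbb E\sum_j\frac{y_j(y_j+1)}2=\mathbb E\sum_tB(t)W(t).$$

Each attempt succeeds with probability at least $p_-$, so $p_-\mathbb E\sum_tW(t)^2\le\Sigma$. Cauchy–Schwarz now gives $\Sigma\le CNm_1^2$.

Let $t_j$ be the delivery slot of job $j$. We have $t_j-v_j\le y_j$. If the job is delivered from level $k$, then $v_j-t_j\le m_k$. By (7), (2) and $\lambda_{j-1}\le e^{\lambda_j}$,

$$\mathbb E\sum_j(t_j-v_j)^2\le\Sigma+Lm_1^2+N\sum_{k<K}m_{k+1}^2e^{-3\lambda_{K+1-k}}\le CNm_1^2. \tag{9}$$

*Summing over batches.* By (6), the time $Y$ between consecutive deliveries of agent $i$ satisfies

$$Y-\tau_i=O(\sqrt N)+(t_{j'}-v_{j'})-(t_j-v_j)+\sum(D-v_L).$$

Here each job is measured within its own batch. The sum has $O(1)$ terms, from the batch of $j$ up to the batch before that of $j'$. By (8) and (9), the expected sum of $(Y-\tau_i)^2$ over the intervals ending in a given batch is at most $CNm_1^2$.

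In expectation, the non-idle slots contribute to $\sum_t\ell(t)$ the sum of $\frac12((\tau_i-Y)^+)^2$ over deliveries. Each interval contributes at most $(|Y-\tau_i|+1)^2$ to $\sum_t\Lambda(t)$. Idle slots cost $O(1)$ per batch in expectation. All intervals that meet the first $T$ slots end within the first $T/L+O(1)$ batches, and the agents' first intervals add a finite expected cost.

The time-average cost is therefore at most $Cm_1^2=C\kappa^2N\lambda_K$. Apply Lemma 1. ∎

**Corollary 1.** For networks with $p_i\in[p_-,p_+]$, the infimum of the gap over $K$-level policies stays bounded as $N\to\infty$ if and only if $K\ge\log^*N-O(1)$.

*Proof.* By Theorems 1 and 2, it stays bounded exactly when $\lambda_K$ does. ∎

## VI. Fixed Thresholds on Identical Channels

Now let all $p_i=p\in(0,1)$. Let $G_K^*$ be the infimum of the gap under strict priority with fixed thresholds $H_1\ge\dots\ge H_K$ common to all agents.

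**Theorem 3.** For every $\varepsilon>0$ there are $C$ and $N_0$, depending only on $p$ and $\varepsilon$, such that for all $N\ge N_0$ and $K\ge1$,

$$\Big|G_K^*-\frac{1-p}{2p}\lambda_K\Big|\le\varepsilon\lambda_K+C.$$

Fix a small $\eta\in(0,1/4)$. In this section, constants depend on $p$ and $\eta$.

### A. Stationary Regime

We may take the thresholds to be finite nonnegative integers, and we put $H_{K+1}=0$. An agent of level 1 delivers with probability at least $p/N$ in each slot, so ages have exponential tails uniformly in time. The time-averaged laws of the age vector therefore converge, with all moments, to a stationary law. We work with the stationary process. Its ages are distinct, since each slot has at most one delivery.

Let $Y$ be the winner's age, with $Y=0$ in idle slots. An interval of length $y$ between deliveries contains $y$ slots and total age $y(y+1)/2$. Thus $N=p\,\mathbb EY$ and $\mathbb E\sum_ih_i=\frac p2\mathbb E[Y(Y+1)]$. With $\tau=N/p$, this gives

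$$\mathbb EY=\tau,\qquad G=\frac12+\frac p{2N}\operatorname{Var}Y. \tag{10}$$

Represent the channel by i.i.d. Bernoulli$(p)$ variables $\xi(t)$, including in idle slots. For an integer $H\ge0$, let $B_H(t)$ be the number of agents older than $H$, and let $Z_H(t)=\sum_{s=t-H}^{t-1}\xi(s)$. Let $R_H(t)$ count the slots $s\in[t-H,t)$ with $\xi(s)=1$ that are idle or serve an agent already delivered in $[t-H,s)$.

A slot $s$ with $\xi(s)=1$ is counted exactly when $s<t\le s+H-Y(s)$. Therefore

$$B_H=N-Z_H+R_H,\qquad \mathbb ER_H=p\,\mathbb E(H-Y)^+. \tag{11}$$

Put $\sigma=\sqrt{N(1-p)}$ and $z(H)=(N-pH)/\sigma$. If $z(H)\ge0$, then $\operatorname{Var}Z_H\le\sigma^2$.

**Lemma 5.** There is $z_0$ such that, for large $N$ and $z=z(H)\in[z_0,2\sqrt{\ln N}]$,

$$\mathbb ER_H\ge\sigma e^{-(1+\eta)z^2/2}.$$

If $H$ is also one of the thresholds, then $\mathbb ER_H^r\le\sigma^re^{-(1-\eta)z^2/2}$ for $r=1,2$.

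*Proof.* Since $B_H\ge0$, we have $\mathbb ER_H\ge\sigma\Pr(Z_H\ge N+\sigma)$. Here $\operatorname{Var}Z_H=(1-o(1))\sigma^2$. The upper tail of a binomial variable with $n$ trials is asymptotic to the normal tail at $o(n^{1/6})$ standard deviations [14, Sec. VII.6]. This gives the lower bound for large $z_0$.

For the upper bound, let $s$ be the last slot counted by $R_H(t)$, if there is one. Then $Y(s)<H$, so strict priority forces $B_H(s)=0$. Every other slot counted by $R_H(t)$ is also counted by $R_H(s)=Z_H(s)-N$. Hence

$$R_H(t)\le\max_{t-H\le s<t}(Z_H(s)-N+1)^+.$$

Split this range into $n=\lceil4/\eta\rceil$ blocks of length at most $\lceil H/n\rceil$. Within a block, $Z_H(s)-pH$ is a sum of three independent centered terms: the part common to all windows, a forward partial sum, and a backward partial sum. Put $\theta=z/\sigma$. Doob's $L^2$ inequality, applied to each partial sum, gives for large $N$

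$$\mathbb E\exp\Big(\theta\max_{s\in\text{block}}(Z_H(s)-pH)\Big)\le16\,e^{(1+2/n)z^2/2}.$$

For $z\ge1$ we have $(y^+)^r\le2\sigma^re^{\theta y}$. Summing over blocks yields

$$\mathbb ER_H^r\le32ne^\theta\sigma^re^{-(1-2/n)z^2/2},$$

which suffices for large $z_0$. ∎

Write $z_k=z(H_k)$, $B=B_{H_1}$, $W=Y-H_1$ and $x=(\mathbb E(W^+)^2)^{1/2}$. By (10), $a:=\mathbb EW=z_1\sigma/p$. We compute $\mathbb E\sum_i(h_i-H_1)^+$ in two ways, by intervals between deliveries and by uniform selection from level 1. This gives

$$\frac p2\big(x^2+\mathbb EW^+\big)=\mathbb E[BW^+]. \tag{12}$$

By (11), we also have

$$B-pa=(pH_1-Z_{H_1})+R_{H_1}. \tag{13}$$

### B. Proof of the Upper Bound

We may assume $K\le\log^*N$. Let $H_k$ be the largest integer with

$$z(H_k)\ge z_0+\sqrt{(1+3\eta)\lambda_{K+1-k}}.$$

Then $H_k-H_{k+1}\le C\sqrt{N\lambda_{K-k}}\le C\sqrt Ne^{\lambda_{K+1-k}/2}$, including for $k=K$. Since $(1-\eta)(1+3\eta)\ge1+\eta$, Lemma 5, (11) and (2) give

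$$\begin{aligned}\mathbb E(W^-)^2&=2\int_0^{H_1}\mathbb E(u-Y)^+\,du\\&\le\frac2p\sum_{k=1}^K(H_k-H_{k+1})\,\mathbb ER_{H_k}\le CN\sum_{j=1}^Ke^{-\eta\lambda_j/2}\le CN.\end{aligned}$$

Thus $\mathbb EW^+\le a+C\sqrt N$. By (13) and Lemma 5, $\|B-pa\|_2\le2\sigma$. Equation (12) now gives

$$x^2\le2a(a+C\sqrt N)+C\sqrt N\,x.$$

As $a\ge c\sqrt N$, it follows that $x^2\le2a^2+Ca\sqrt N$. Hence

$$\operatorname{Var}Y=x^2+\mathbb E(W^-)^2-a^2\le a^2+Ca\sqrt N.$$

By (10), $G\le\frac{1-p}{2p}z_1^2+Cz_1$. Finally, $z_1=\sqrt{(1+3\eta)\lambda_K}+O(1)$ and $\eta$ is arbitrary. ∎

### C. Proof of the Lower Bound

We may assume that $\lambda_K$ exceeds a large constant and that $G\le\lambda_K/p$. Then $\operatorname{Var}Y\le CN\lambda_K$. Put $y_k=\sqrt{(1-3\eta)\lambda_{K+1-k}}$ for $1\le k\le K+1$. We first show that $z_1>y_1$.

Suppose not. Since $z_{K+1}=N/\sigma>y_{K+1}$, some $k\le K$ has $z_k\le y_k$ and $z_{k+1}>y_{k+1}$. Put $\mu=\lambda_{K-k}$, so that $\ln\mu=\lambda_{K+1-k}\ge\lambda_K$. Let $H\le H_k$ be the largest integer with $z(H)\ge y_k$. Lemma 5 and (11) give

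$$\mathbb E(H-Y)^+\ge c\sqrt N\,\mu^{-(1-\eta)/2}. \tag{14}$$

Put $\delta=\tau-H_{k+1}\ge c\sqrt{N\mu}$. The variable $(H-Y)^+$ vanishes unless levels $1,\dots,k$ are empty. In that event there are three cases.

1. Level $k+1$ is empty too, or $k=K$. Then $Y\le H_{k+1}$, so $(H-Y)^+\le(\tau-Y)^2/\delta$.
2. Level $k+1$ has at least $p\delta/2$ agents. Then $(H-Y)^+\le\delta$. These agents have distinct ages, so the conditional mean of $(Y-\tau)^2$ is at least $c\delta^2$.
3. Level $k+1$ is nonempty but has fewer agents. Again $(H-Y)^+\le\delta$. By (11), $Z_{H_{k+1}}$ exceeds its mean by at least $p\delta/2$, which has probability at most $CN/\delta^2$.

Together these give

$$\mathbb E(H-Y)^+\le C(\operatorname{Var}Y+N)/\delta\le C\sqrt N\mu^{-1/2}\ln\mu.$$

This contradicts (14) for large $\lambda_K$. Hence $z_1>y_1$.

Now $R_{H_1}\ge0$ and $\mathbb EW^+\ge a>0$. By (13) and Cauchy–Schwarz, $\mathbb E[BW^+]\ge pa^2-\sigma x$. Since $\mathbb EW^+\le x$, equation (12) gives $x^2\ge2a^2-C\sqrt N\,x$. Considering $x\le2a$ and $x>2a$ separately, we obtain $x^2\ge2a^2-Ca\sqrt N$. Thus

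$$\operatorname{Var}Y\ge x^2-a^2\ge a^2-Ca\sqrt N.$$

By (10), for large $\lambda_K$,

$$G\ge\frac{1-p}{2p}z_1^2-Cz_1\ge(1-4\eta)\frac{1-p}{2p}\lambda_K.$$

As $\eta$ is arbitrary, Theorem 3 follows. ∎

**Remark 1 (The fluid-optimal threshold).** With one class, Algorithm 1 of [9] uses the single threshold $H=\lfloor N/p\rfloor$. By (11) and the central limit theorem,

$$pH\Pr(\text{idle})\ge\mathbb E(Z_H-N)^+\ge c\sqrt N.$$

Since $\operatorname{Var}Y\ge\tau^2\Pr(\text{idle})$, its gap is $\Omega(\sqrt N)$. This contradicts the error term in Theorem 3 of [9], but not the first-order optimality asserted there.

**Remark 2 (Classes without retuning).** Suppose there are finitely many classes of fixed proportions, with $N_j$ agents of success probability $p_j$ in class $j$. Reserve each slot for one class by a public i.i.d. label, choosing class $j$ with probability $\alpha_j=N_jp_j^{-1/2}/S$. Each class is then a network of identical channels with success probability $\alpha_jp_j$. Its ideal period is $N_j/(\alpha_jp_j)=S/\sqrt{p_j}$, so the class lower bounds average to (1). By Theorem 3, fixed thresholds achieve gap $O(\lambda_K)$ in this variant too. The labels take it outside Definition 1.

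## VII. Conclusions and Outlook

One threshold per user can be optimal to first order, but it cannot keep the gap bounded on unreliable channels. Within the class of $K$-level policies, each further level replaces the order of the gap by its logarithm. The gap becomes bounded at $\log^*N-O(1)$ levels. The lower bound survives user-specific tuning and any arbitration that respects the levels.

Two questions remain open. For heterogeneous channels, our upper bounds use either retuning or class labels, and we have not shown that fixed thresholds alone attain $O(\log^{(K)}N)$. The leading constant is determined only for identical channels with common fixed thresholds and strict priority.
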